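# A Short Proof of the TCP/IP Equilibrium Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Li, Low, and Doyle showed that, when single-path routing uses congestion prices alone as link costs, their model of TCP/IP has an equilibrium exactly when the joint maximization of utility over rates and routes has no duality gap, and that every equilibrium solves this problem and its dual. We derive the theorem from one chain of three inequalities, with one step each for the links, the routes, and the sources. The chain is an instance of classical weak duality. It proves both implications, and it also bounds the prices, so that the only outside result needed is the extreme value theorem. With equilibrium described by its optimality conditions, the proof requires only positive capacities and upper semicontinuous utilities that are finite at positive rates.**

***Index Terms*—Congestion control, duality gap, equilibrium, single-path routing, utility maximization.**

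## I. Introduction

On fixed routes, TCP and active queue management (AQM) can be modeled as maximizing aggregate utility, with the congestion prices of the links acting as Lagrange multipliers [7], [9]. If IP then selects routes according to these prices, the two layers form a feedback loop. The associated optimization problem is no longer convex, and the loop may have no equilibrium.

The main theorem of Wang, Li, Low, and Doyle [13, Theorem 1] determines when it has one, in the case where each source uses a single path and link costs are pure prices. An equilibrium exists precisely when the nonconvex problem has no duality gap, and it is then primal and dual optimal. This paper gives a shorter proof of that theorem.

### A. Summary

An equilibrium is specified by three conditions (Section II). Links with spare capacity charge nothing, every route is a cheapest one, and every source sends at its best rate for the price it sees.

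We pass from the primal objective to the dual objective in three steps, each of which is tight under one of these conditions (Section III). An equilibrium therefore closes the duality gap. Conversely, if there is no gap, all three steps are tight at an optimal primal-dual pair, and the conditions can be read off once idle sources are placed on cheapest paths. Optimal prices exist because the same inequalities, applied to a lightly loaded network, make the dual objective large when prices are large.

In [13], equilibrium is described in two ways, whose equivalence for concave utilities is taken as part of the model. We work with the description by optimality conditions. The Appendix proves the equivalence, so that our result covers both descriptions without relying on [13].

### B. Related Work

The model and the theorem are due to [13], whose proof is the closest earlier one. Its role in the theory of protocol layering is surveyed in [3]. Link costs with a static component are treated in [12], and the size of the gap is estimated in [14].

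The principle behind our proof is classical. Everett [4] observed that maximizing a Lagrangian certifies optimality without convexity. Examining equality in weak duality is the standard route to saddle-point conditions [1]. Larsson and Patriksson [8] split the gap of a nonconvex problem into a Lagrangian term and a complementarity term. Our chain is this splitting, with the first term divided between routes and rates.

Analogous characterizations of price equilibria are known for indivisible goods [2], for resource allocation games [5, Theorem 2.3], and for nonconvex markets [6]. Bounding multipliers by means of a strictly feasible point is also standard; see, e.g., [11]. Our contribution is to combine these ideas into a short and complete proof for TCP/IP. Section III-C compares it with the earlier arguments.

## II. Model

Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector.

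### A. Network

There are $L$ links with finite capacities $c_l>0$, and there are $N$ sources. Source $i$ has a finite nonempty set $\mathcal H^i$ of paths, each written as a nonzero incidence vector in $\{0,1\}^L$.

A routing is an $L\times N$ matrix $R$ with columns $r^i$. It belongs to the set $\mathcal R_s$ of single-path routings if $r^i\in\mathcal H^i$ for all $i$. It belongs to the set $\mathcal R_m\supseteq \mathcal R_s$ of multipath routings if every $r^i$ is a convex combination of vectors in $\mathcal H^i$. A routing $R$ and a rate vector $x\ge0$ form a *feasible* pair if $Rx\le c$.

Given link prices $p\ge0$, the price of a cheapest path for source $i$ is

$$q_i(p):=\min_{r\in\mathcal H^i}p^Tr .$$

Thus $p^Tr^i\ge q_i(p)$ for every $R\in\mathcal R_m$.

### B. TCP-AQM/IP

Source $i$ has a utility function $U_i:[0,\infty)\to[-\infty,\infty)$, and we write $U(x):=\sum_iU_i(x_i)$. Throughout, we assume:

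**(A)** Each $U_i$ is upper semicontinuous, and is finite on $(0,\infty)$.

This includes the strictly concave increasing utilities of [13], with the usual convention $U_i(0)=\lim_{z\downarrow0}U_i(z)$. In particular, it includes $\log z$.

Given a routing $R\in\mathcal R_s$, TCP-AQM produces rates $x\ge0$ and prices $p\ge0$ that satisfy the optimality conditions of

$$\max_{x\ge0}\ U(x)\quad\text{s.t. } Rx\le c. \tag{1}$$

IP then assigns each source a cheapest path under $p$. This is *pure dynamic routing*, the case $a=1$, $b=0$ of [13]. As in that paper, a source whose path is among the cheapest may keep it.

An *equilibrium of TCP/IP* is a fixed point of this process, that is, a triple $(R,x,p)$ with $R\in\mathcal R_s$, $x\ge0$, and $p\ge0$ such that

$$Rx\le c,\qquad p^T(c-Rx)=0, \tag{2}$$

$$p^Tr^i=q_i(p)\quad\text{for all } i, \tag{3}$$

$$x_i\in\arg\max_{z\ge0}\big(U_i(z)-z\,p^Tr^i\big)\quad\text{for all } i. \tag{4}$$

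These are the conditions [13, (8)–(11)] at a fixed point, with the rate condition written so as to allow zero rates. For concave differentiable $U_i$, (4) says that $U_i'(x_i)=p^Tr^i$ if $x_i>0$, and that $U_i'(0)\le p^Tr^i$ if $x_i=0$.

The other description in [13] replaces (2) and (4) by the requirement that $x$ solve (1) and $p$ solve its dual. For concave utilities the two descriptions agree; see the Appendix.

## III. Equilibrium of TCP/IP

In this section, we state the theorem, prove it, and compare the proof with earlier ones.

### A. Pure Dynamic Routing: Main Results

The primal problem optimizes routes and rates together:

$$V_{\rm sp}:=\sup\{U(x): R\in\mathcal R_s,\ x\ge0,\ Rx\le c\}. \tag{5}$$

Its Lagrangian dual is

$$V_{\rm sd}:=\inf_{p\ge0}D(p), \tag{6}$$

where

$$\begin{aligned}D(p)&:=\sup_{R\in\mathcal R_s,\ x\ge0}\big(U(x)+p^T(c-Rx)\big)\\&\phantom{:}=\sum_i\sup_{z\ge0}\big(U_i(z)-z\,q_i(p)\big)+p^Tc .\end{aligned} \tag{7}$$

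The two expressions agree because the supremum separates over sources, and a cheapest path is best at every rate. We allow $D(p)=+\infty$. *No duality gap* means only that $V_{\rm sp}=V_{\rm sd}$; neither value is assumed to be attained.

*Theorem 1:* Suppose (A) holds and routing is purely dynamic.

1) TCP/IP has an equilibrium if and only if $V_{\rm sp}=V_{\rm sd}$.
2) Every equilibrium $(R,x,p)$ solves (5) and (6). That is, $(R,x)$ is primal optimal, $p$ minimizes $D$, and $(R,x)$ attains the supremum defining $D(p)$.
3) If $V_{\rm sp}=V_{\rm sd}$, then any solution $(R,x)$ of (5) and any solution $p$ of (6) form an equilibrium, after each source with $x_i=0$ is moved to a cheapest path.

Parts 1 and 2 are [13, Theorem 1]. Part 3 says how to construct an equilibrium. The next example shows why zero rates need attention, both in part 3 and in (4).

*Example 1: An Idle Source:* Take two links of capacity 1. Source 1 must use link 1, source 2 must use link 2, and source 3 may use either. Their utilities are $4\log(1+z)$, $6\log(1+z)$, and $\log(1+z)$. With source 3 on link 1, the rates $x=(1,1,0)$ and prices $p=(2,3)$ satisfy (2)–(4), so there is no gap.

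Moving source 3 to link 2 preserves primal and dual optimality but violates (3). Moreover, no feasible point satisfies $U_i'(x_i)=p^Tr^i$ for all three sources. The first two equations would force $p_1\ge2$ and $p_2\ge3$, whereas $U_3'\le1$. □

Let $V_{\rm mp}$ be the value of (5) with $\mathcal R_m$ in place of $\mathcal R_s$. Our proof also gives the conclusion of [13] that splitting traffic cannot improve on an equilibrium.

*Corollary 2:* Under the assumptions of Theorem 1, if TCP/IP has an equilibrium, then $V_{\rm sp}=V_{\rm mp}$.

### B. Pure Dynamic Routing: Proofs

*Proof of Theorem 1:* For every feasible $(R,x)$ and every $p\ge0$,

$$\begin{aligned}
U(x)&\overset{\rm(a)}{\le}\sum_i\big(U_i(x_i)-x_i\,p^Tr^i\big)+p^Tc\\
&\overset{\rm(b)}{\le}\sum_i\big(U_i(x_i)-x_i\,q_i(p)\big)+p^Tc\\
&\overset{\rm(c)}{\le}D(p).
\end{aligned} \tag{8}$$

Here (a) adds $p^T(c-Rx)\ge0$, (b) lowers each path price to the minimum, and (c) optimizes each rate. In particular, $V_{\rm sp}\le V_{\rm sd}$.

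*Step 1: Necessity.* At an equilibrium, (2) makes (a) tight, (3) makes (b) tight, and (3) and (4) make (c) tight. Hence

$$V_{\rm sd}\le D(p)=U(x)\le V_{\rm sp}\le V_{\rm sd}.$$

So there is no gap, and part 2 holds.

*Step 2: Sufficiency.* Suppose $V_{\rm sp}=V_{\rm sd}$. We first show that both values are attained. Fix a rate vector $\bar x>0$ so small that $R\bar x\le c/2$ for all $R\in\mathcal R_s$. Every path contains a link, so the feasible set of (5) is compact. By (A), $V_{\rm sp}$ is attained, and it is finite since $U(\bar x)>-\infty$. Steps (b) and (c), applied to $\bar x$, give

$$D(p)\ge U(\bar x)+\tfrac12\,p^Tc .$$

Since $c>0$, the sublevel sets of $D$ in $p\ge0$ are bounded. As a supremum of affine functions, $D$ is lower semicontinuous, so it attains its minimum.

Now let $(R,x)$ be any solution of (5) and $p$ any solution of (6). Move each source with $x_i=0$ to a cheapest path, which changes neither $Rx$ nor $U(x)$. The two ends of (8) are finite and equal, so all three steps are tight, and (b) and (c) are tight term by term. Equality in (a) gives (2). Equality in (b) gives (3) for sources with $x_i>0$, and the other sources satisfy (3) by construction. Equality in (c), together with (3), gives (4). Thus $(R,x,p)$ is an equilibrium, which proves part 3 and completes part 1. □

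*Proof of Corollary 2:* The chain (8) holds for $R\in\mathcal R_m$ as well. Hence $V_{\rm sp}\le V_{\rm mp}\le V_{\rm sd}$, and the outer values coincide by Theorem 1. □

### C. Remark: Comparison With Earlier Proofs

The proof in [13] asserts the existence of primal and dual solutions and uses different tools for the two implications. For necessity, it brings in a separate dual solution, defines two auxiliary dual functions, and compares their minima in both directions. For sufficiency, it invokes the saddle-point theorem. Here (8) replaces both arguments and also yields the existence of a dual solution. The proof takes no derivatives, exchanges no minimum with a maximum, and makes no use of concavity.

One could instead start from a general result such as [5, Theorem 2.3], which rests on the same principle as (8). One must then encode routes and rates as strategies in a game, apply the general theorem and its decomposition lemma, and translate best responses back into (3) and (4), taking care of idle sources. Attainment must be proved separately, because it is built into the definition of zero gap in [5, Definition 2.1]. Our saving over that route comes from working directly with the three protocol conditions, and not from a new duality principle.

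## IV. Conclusion

Under pure dynamic single-path routing, the difference between the dual and primal objectives is a sum of three nonnegative losses. They come from priced capacity left unused, from traffic on needlessly expensive paths, and from rates that are not best responses. Up to the placement of idle sources, an equilibrium of TCP/IP is a feasible point at which all three vanish. Together with compactness, this proves the equilibrium theorem of [13]. The argument concerns fixed points only and says nothing about their stability.

## Appendix

### A. Strong Duality for Concave Utilities

The following standard fact is not used in Section III. We need it only to match the two descriptions of equilibrium, and we prove it by the classical quadratic penalty method; cf. [1], [10].

*Lemma 3:* If (A) holds and every $U_i$ is concave, then $V_{\rm mp}=V_{\rm sd}$.

*Proof:* By (8), $-\infty<V_{\rm mp}\le V_{\rm sd}$. For the reverse inequality we use path flows, as in [13]. Let $y^i\ge0$ list the flows of source $i$ on its paths, let $y$ collect the $y^i$, and let $Hy$ be the resulting vector of link loads. With $F(y):=\sum_iU_i(\mathbf 1^Ty^i)$,

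$$V_{\rm mp}=\sup\{F(y):y\ge0,\ Hy\le c\}.$$

For $k=1,2,\dots$ and $y\ge0$, define

$$G_k(y):=F(y)-k\,\|(Hy-c)^+\|^2,$$

where $(\cdot)^+$ is the componentwise positive part and the norm is Euclidean. By concavity, $F$ is bounded above by an affine function. The penalty grows quadratically, since $\mathbf 1^THy\ge\mathbf 1^Ty$. Hence the upper semicontinuous function $G_k$ has compact superlevel sets and attains a finite maximum, say at $y$.

Put $v:=(Hy-c)^+$ and $p:=2kv$, so that the gradient of the penalty at $y$ is $H^Tp$. For any $y'\ge0$ with $F(y')$ finite, concavity gives, as $t\downarrow0$,

$$\begin{aligned}0&\ge G_k\big(y+t(y'-y)\big)-G_k(y)\\&\ge t\big(F(y')-F(y)-p^TH(y'-y)\big)+o(t).\end{aligned}$$

Thus $y$ maximizes $F(y')+p^T(c-Hy')$ over all $y'\ge0$, which include all single-path flows. Therefore

$$V_{\rm sd}\le D(p)\le F(y)+p^T(c-Hy)=F(y)-2k\|v\|^2\le G_k(y).$$

The sets $\{y\ge0:G_k(y)\ge V_{\rm sd}\}$ are consequently nonempty. They are compact and decrease with $k$, so they have a common point $y^*$. Letting $k\to\infty$ forces $Hy^*\le c$. Hence $V_{\rm mp}\ge F(y^*)\ge V_{\rm sd}$. □

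Steps (b) and (c) of (8) do not use feasibility, so replacing $\mathcal R_s$ by $\mathcal R_m$ in (7) leaves $D$ unchanged. The multipath dual value $V_{\rm md}$ therefore equals $V_{\rm sd}$. For concave utilities, Lemma 3 thus also recovers [13, Theorem 2]: $V_{\rm sp}\le V_{\rm sd}=V_{\rm mp}=V_{\rm md}$.

### B. Equivalence of the Two Descriptions of Equilibrium

Suppose (A) holds and every $U_i$ is concave, and fix $R\in\mathcal R_s$. We show that $x\ge0$ and $p\ge0$ satisfy (2) and (4) if and only if they solve (1) and its dual.

Consider the network in which source $i$ has only the path $r^i$. There, (3) holds automatically, and (5) and (6) are exactly (1) and its dual. If (2) and (4) hold, then $x$ and $p$ are optimal by part 2 of Theorem 1. Conversely, this network has $\mathcal R_m=\mathcal R_s=\{R\}$, so it has no duality gap by Lemma 3. By part 3 of Theorem 1, any optimal $x$ and $p$ satisfy (2) and (4). □
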